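# Quadratization and treewidth in polynomial binary optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the treewidth of a quadratization of a binary polynomial can be, and how close quadratization schemes come to the optimum. For polynomials of degree $d$ with generic coefficients, no quadratization lowers the treewidth by more than a factor $O(d)$, while a simple scheme raises it by at most 2. In unbounded degree, we consider quadratizations whose graph depends only on the set of monomials. A class of hypergraphs admits such quadratizations of bounded treewidth if and only if its incidence graphs have bounded clique-width, and Rosenberg's method applied to a disjoint scheme then suffices. For clutters, the characterization also holds for individual polynomials with positive generic coefficients. Restricting attention to disjoint schemes increases the optimal coefficient-independent width at most exponentially. Exponential gaps do occur, both between arbitrary quadratizations and schemes, and between non-disjoint and disjoint schemes.

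**Keywords:** nonlinear binary optimization; quadratization; treewidth; clique-width.

## 1 Introduction

The object of this paper is the unconstrained binary program

$$(\mathrm P)\qquad \min_{x\in\{0,1\}^n}\ f(x)\triangleq\sum_{M\in\mathcal M}a_M\prod_{i\in M}x_i ,$$

where $\mathcal M$ is a nonempty hypergraph on $[n]=\{1,\dots,n\}$. We call its edges *monomials*, and we call $f$ a *polynomial on* $\mathcal M$. The coefficients are real and may be zero. Constant and linear terms play no role below, so we assume that $|M|\ge2$ for all $M\in\mathcal M$.

A classical approach to (P) introduces auxiliary variables until the objective becomes quadratic. Crama, Elloumi, Lambert and Rodríguez-Heck [7] organize a large family of such methods around the notion of a *quadratization scheme*, which recursively splits every monomial in two. Their framework leaves several choices open. The two parts of a split may be disjoint or may overlap. The splits may be enforced by the penalties of Rosenberg [17] or by those of Anthony, Boros, Crama and Gruber (ABCG) [1]. One may also use a quadratization that comes from no scheme at all.

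Such choices are usually assessed by numbers of variables and by relaxation bounds. They also determine the graph of the quadratic problem, whose treewidth governs the cost of variable elimination [8]. This leads to our question: *when can a polynomial be quadratized on a graph of small treewidth, and which of these choices matter?*

**Our contribution.** We prove lower bounds that hold for all quadratizations, regardless of the number and meaning of their auxiliary variables, and we compare them with explicit schemes.

- If $f$ has degree $d$ and generic coefficients, then no quadratization lowers its treewidth by more than a factor $O(d)$. One of the schemes of [7], with a suitable variable order, raises it by at most 2. In fixed degree, this scheme is therefore optimal up to a constant factor (Proposition 1, Theorem 6).
- In arbitrary degree, suppose that the graph must be chosen from $\mathcal M$ alone, as it is for schemes. Bounded treewidth is then achievable exactly when the incidence graph of $\mathcal M$ has bounded clique-width, and Rosenberg's method with a disjoint scheme achieves it. For clutters with positive generic coefficients, the same holds even if the graph may depend on the coefficients (Theorem 10).
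- The graph of the ABCG method can have bounded treewidth only if the original problem does. Overlapping splits can reduce the treewidth exponentially, and so can leaving the framework of schemes (Propositions 11–13).

**Outline of the paper.** Section 2 reviews related work and defines the width parameters. Section 3 constructs schemes of small treewidth. Section 4 proves the lower bounds and the characterization. Section 5 compares the methods, and Section 6 concludes.

## 2 Literature review and basic concepts

### 2.1 Structural approaches

Problem (P) is polynomially solvable when the primal graph of $\mathcal M$ has bounded treewidth [8], and more generally when its incidence graph does [5]. Del Pia [9] and Boros [3] obtain further tractable classes by dynamic programming, while Del Pia and Khajavirad [10] derive hardness results from large treewidth. We study what reformulation can achieve, and we do not claim a new tractable class.

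The closest positive result is due to Razgon and Petke [16], who turn a Boolean circuit of clique-width $k$ into an equivalent circuit of treewidth at most $18k+2$. Our Theorem 3 is in the same spirit. However, a scheme has only one variable for each set, so equal products arising in distant parts of a decomposition are identified, and the effect on the treewidth must be controlled.

On the negative side, Balada Gaggioli [2] bounds the treewidth of all liftings that replace each coupling constraint of a polynomial program by its own partial sums. Mengel and Wallon [14] use communication complexity to bound the width of CNF encodings with auxiliary variables. Our Lemma 5 is a min-plus form of their separator argument, and leads to the Barvinok rank of a matrix [11]. We are not aware of earlier results that determine the best treewidth of an arbitrary quadratization, or that characterize when it is bounded.

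### 2.2 Width parameters

A *tree decomposition* of a graph assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* is the smallest possible maximum bag size, minus one.

The *primal graph* of $\mathcal M$ joins two variables when they occur in a common monomial, and $\operatorname{ptw}(\mathcal M)$ denotes its treewidth. The *incidence graph* joins each monomial to its variables. A *clutter* is a hypergraph in which no edge contains another.

A *binary tree on* $\Omega$ is a rooted tree $T$ with leaf set $\Omega$ whose internal nodes have two children. We write $T_t$ for the subtree rooted at $t$, and $X_t$ for its set of leaves. For a graph with vertex set $\Omega$, consider the minimum over $T$ of the maximum over $t$ of a measure of the cut $(X_t,\Omega\setminus X_t)$. We use two known facts.

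- If the measure is the size of a largest matching across the cut, we obtain the *maximum matching width* $\operatorname{mmw}$. For graphs with at least one edge, $\operatorname{tw}+1\le3\operatorname{mmw}$ [19].
- If the measure is the rank over $\mathrm{GF}(2)$ of the adjacency matrix of the cut, we obtain the *rank-width* $\operatorname{rw}$. The clique-width lies between $\operatorname{rw}$ and $2^{\operatorname{rw}+1}-1$. For fixed $k\ge\operatorname{rw}$, a tree whose cuts have rank at most $3k+1$ can be found in polynomial time [15].

### 2.3 Quadratizations and their graphs

A *quadratization* of $f$ is a quadratic polynomial $h(x,y)$ such that $f(x)=\min_{y\in\{0,1\}^m}h(x,y)$ for all binary $x$. A graph *hosts* $f$ if $f$ has a quadratization whose variables are the vertices of the graph and whose quadratic terms all correspond to edges.

**Definition 1 (Quadratization scheme [7]).** A scheme for a monomial $M$ is an acyclic digraph $G_M$ whose vertices are nonempty subsets of $M$, all reachable from the root $M$. Each vertex $E$ with $|E|\ge2$ has two children $l_M(E)$ and $r_M(E)$, which are proper subsets of $E$ with union $E$. A scheme $\mathcal S$ for $\mathcal M$ consists of a scheme for each monomial. It is *disjoint* if the two children are always disjoint.

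In a disjoint scheme, every $G_M$ is a tree. Let $\mathcal E_M$ consist of the vertices of $G_M$ other than $M$ and the singletons, and let $\mathcal E=\bigcup_M\mathcal E_M$. Introduce one variable $z_E$ for each $E\in\mathcal E$, and put $z_{\{i\}}=x_i$. We identify $i$ with $\{i\}$. By [7, Theorem 4], Rosenberg's function

$$\sum_{M\in\mathcal M}\Big(a_Mz_{l_M(M)}z_{r_M(M)}+|a_M|\sum_{E\in\mathcal E_M}\big(3z_E-2z_{l_M(E)}z_E-2z_{r_M(E)}z_E+z_{l_M(E)}z_{r_M(E)}\big)\Big)$$

is a quadratization of $f$. The ABCG method uses instead penalties proportional to $(2|E|-1-2\sum_{j\in E}x_j)z_E+z_{l_M(E)}z_{r_M(E)}$.

**Definition 2 (Graphs of a scheme).** The graphs $R(\mathcal S)$ and $A(\mathcal S)$ have vertex set $[n]\cup\mathcal E$. Both join $l_M(E)$ to $r_M(E)$ for all $M\in\mathcal M$ and $E\in\mathcal E_M\cup\{M\}$. In addition, $R(\mathcal S)$ joins each $E\in\mathcal E_M$ to its two children, whereas $A(\mathcal S)$ joins it to its elements.

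**Definition 3 (Widths).** We define:

- $\operatorname{qw}(f)$, the least treewidth of a graph that hosts $f$;
- $\operatorname{qw}(\mathcal M)$, the least treewidth of a graph that hosts every polynomial on $\mathcal M$;
- $\operatorname{sw}(\mathcal M)$, the least treewidth of $R(\mathcal S)$ over all schemes;
- $\operatorname{dw}(\mathcal M)$, the least treewidth of $R(\mathcal S)$ over disjoint schemes.

Since $R(\mathcal S)$ hosts every polynomial $f$ on $\mathcal M$,

$$\operatorname{qw}(f)\le\operatorname{qw}(\mathcal M)\le\operatorname{sw}(\mathcal M)\le\operatorname{dw}(\mathcal M).\tag{1}$$

**Example 1.** Let $\mathcal M=\{[2],[3],\dots,[n]\}$. Its primal and incidence graphs both have treewidth $\Omega(n)$. If each $[j]$ is split into $[j-1]$ and $\{j\}$, then $R(\mathcal S)$ is a subgraph of a chain of triangles. Hence $\operatorname{dw}(\mathcal M)\le2$.

## 3 Construction of schemes with small treewidth

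### 3.1 A scheme based on an elimination ordering

The scheme QC of [7] splits every set $E$ into $E^-\triangleq E\setminus\{\max E\}$ and $\{\max E\}$.

**Proposition 1.** *For a suitable numbering of the variables, both graphs of the scheme* QC *have treewidth at most* $\operatorname{ptw}(\mathcal M)+2$.

*Proof.* Number the variables along a perfect elimination ordering of an optimal chordal completion of the primal graph. Let $B_i$ consist of $i$ and its later neighbors in the completion. These sets are the bags of an optimal tree decomposition, and every monomial with least element $i$ is contained in $B_i$.

For each initial segment $E$ of a monomial, with $|E|\ge2$ and $\min E=i$, create the bag $B_i\cup\{E,E^-\}$. Attach it to the bag of $E^-$, or to $B_i$ if $|E|=2$. The set $E$ then occurs only in its own bag and in the bags attached directly below it. Every edge created by the split of $E$, in either graph, lies in the bag of $E$. □

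### 3.2 A scheme based on traces

Example 1 shows that sharing products can do much better. To measure how much can be shared across a cut $(X,\bar X)$, where $\bar X=[n]\setminus X$, we use a hypergraph analogue of maximum matching width.

**Definition 4 (Trace width).** The *trace graph* of $X$ is the bipartite graph with one edge $(M\cap X,\,M\setminus X)$ for each $M\in\mathcal M$. The empty set may be a vertex on either side. Let $\mu(X)$ be its matching number. The *trace width* $\operatorname{w}(\mathcal M)$ is the minimum of $\max_t\mu(X_t)$ over all binary trees on $[n]$.

By Kőnig's theorem, $\mu(X)$ traces suffice to cover all monomials. We first show that these covers can be chosen consistently along a tree. The proof is a monotonicity argument in the style of Topkis [18].

**Lemma 2.** *Let $T$ be a binary tree on $[n]$. Each monomial $M$ can be assigned a node $\eta(M)$ so that, for every node $t$,*

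$$\big|\{M\cap X_t:\eta(M)\notin T_t\}\big|+\big|\{M\setminus X_t:\eta(M)\in T_t\}\big|=\mu(X_t).$$

*Proof.* For $P\subseteq\mathcal M$, put

$$c_X(P)=|\{M\cap X:M\in P\}|,\qquad \varphi_X(P)=c_X(P)+c_{\bar X}(\mathcal M\setminus P).$$

The minimum of $\varphi_X$ is the vertex cover number of the trace graph, namely $\mu(X)$. Since $\varphi_X$ is submodular, it has a largest minimizer $P(X)$.

We claim that, if $Y\subseteq X$, then every minimizer $P$ of $\varphi_X$ is contained in $Q=P(Y)$. A monomial that contributes a new trace on $Y$ also contributes a new trace on $X$. Hence $c_X-c_Y$ is nondecreasing, and so is $c_{\bar Y}-c_{\bar X}$. It follows that $\varphi_X-\varphi_Y$ is nondecreasing. Therefore

$$\varphi_Y(P\cup Q)-\varphi_Y(Q)\le\varphi_Y(P)-\varphi_Y(P\cap Q)\le\varphi_X(P)-\varphi_X(P\cap Q)\le0 .$$

Thus $P\cup Q$ minimizes $\varphi_Y$, which proves the claim.

If $X$ and $Y$ are disjoint, we may apply the claim to $Y\subseteq\bar X$ and to the minimizer $\mathcal M\setminus P(X)$ of $\varphi_{\bar X}$. This gives $P(X)\cup P(Y)=\mathcal M$.

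Set $P_t=P(X_t)$, except at the root, where we take the minimizer $P_t=\emptyset$. Fix $M$ and consider the nodes $t$ with $M\notin P_t$. They include the root, they are closed under taking ancestors, and no two of them are incomparable. So they form a path starting at the root. Let $\eta(M)$ be its last node. □

**Theorem 3.** *Given a binary tree $T$ on $[n]$ with $\mu(X_t)\le w$ for all $t$, one can construct in polynomial time a disjoint scheme $\mathcal S$ with $O(nw^2)$ auxiliary variables such that $R(\mathcal S)$ has treewidth less than $2(w+2)^2$.*

*Proof.* Take $\eta$ from Lemma 2; it can be computed by submodular minimization. Denote the children of an internal node $s$ by $s'$ and $s''$. With each monomial $M$ we associate the following splits.

- (S1) At $s=\eta(M)$: $\ M=(M\cap X_s)\sqcup(M\setminus X_s)$.
- (S2) At each internal node $s$ that is not a proper ancestor of $\eta(M)$: $\ M\cap X_s=(M\cap X_{s'})\sqcup(M\cap X_{s''})$.
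- (S3) At each proper ancestor $s$ of $\eta(M)$, where $\eta(M)\in T_{s'}$: $\ M\setminus X_{s'}=(M\setminus X_s)\sqcup(M\cap X_{s''})$.

Applied repeatedly, these splits decompose $M$ into singletons and empty sets. After discarding the empty sets and contracting the trivial splits, we obtain a disjoint scheme for $M$.

Say that a nonempty set is *used at* $s$ if, for some monomial, it is one of the two parts in (S1), or one of the three sets in (S2) or (S3), at $s$. Put each set in the bags of the smallest subtree of $T$ containing all nodes where it is used. The two ends of any edge of $R(\mathcal S)$ are used at a common node. So, apart from isolated vertices, this gives a tree decomposition of a supergraph of $R(\mathcal S)$.

To bound the bags, let

$$U_t=\{M\cap X_t:\eta(M)\notin T_t\}\cup\{\emptyset\},\qquad D_t=\{M\setminus X_t:\eta(M)\in T_t\}\cup\{\emptyset\},$$

and let $F_t=\{A\cup B:A\in U_t,\ B\in D_t\}$. Since $|U_t|+|D_t|\le w+2$, we have $|F_t|\le(w+2)^2/4$.

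We claim that a set $E$ used both inside and outside $T_t$ belongs to $F_t$. Suppose that $M$ uses $E$ at $s$.

*Case 1: $s\in T_t$.* Then $E\setminus X_t$ is either $\emptyset$ or $M\setminus X_t$. If $\eta(M)\notin T_t$, only (S2) can apply at $s$, and $E\subseteq X_t$. Hence $E\setminus X_t\in D_t$.

*Case 2: $s\notin T_t$.* Then $X_t$ is contained in $X_{s'}$, in $X_{s''}$ or in $\bar X_s$, so $E\cap X_t$ is either $\emptyset$ or $M\cap X_t$. Suppose that $\eta(M)\in T_t$. If $s$ is an ancestor of $t$, then (S3) applies and $E$ avoids $X_{s'}\supseteq X_t$. Otherwise (S2) applies, and $E\subseteq X_s$ again avoids $X_t$. Hence $E\cap X_t\in U_t$.

The two cases together prove the claim. Next, a set used at an internal node $t$ belongs to $D_t$, $D_{t'}$ or $D_{t''}$, or is the union of a member of $U_{t'}$ and a member of $U_{t''}$. There are at most $(w+1)^2$ such unions. Every other set in the bag of $t$ is used on both sides of an edge incident to $t$, and so belongs to $F_t\cup F_{t'}\cup F_{t''}$. The bag therefore has at most

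$$\tfrac34(w+2)^2+(w+1)^2\le2(w+2)^2$$

elements. The bag of a leaf $t$ is contained in $F_t\cup\{X_t\}$. Finally, $T$ has $2n-1$ nodes, which bounds the number of variables. □

## 4 Lower bounds for arbitrary quadratizations

### 4.1 Separators and generic coefficients

We write $f(A)$ for the value of $f$ at the incidence vector of $A\subseteq[n]$. We begin with a standard property of tree decompositions.

**Lemma 4.** *Let $G$ have treewidth at most $k$, and let $(Q_\omega)_{\omega\in\Omega}$ be a nonempty family of cliques of $G$. There is a binary tree on $\Omega$ with the following property. For each node $t$, some set of at most $k+1$ vertices meets every path from $Q_\omega$ to $Q_{\omega'}$ with $\omega\in X_t$ and $\omega'\notin X_t$.*

*Proof.* Take a rooted tree decomposition of width at most $k$. For each $\omega$, attach a new leaf with bag $Q_\omega$ to a bag containing $Q_\omega$. Duplicate bags so that every node has at most two children. The bag of each node then meets all the required paths. Delete the subtrees that contain no new leaf, and suppress the nodes with one child. □

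**Lemma 5.** *Let $G$ have treewidth at most $k$, with $[n]$ among its vertices, and put $r=2^{k+1}$. There is a binary tree on $[n]$ such that, for every $X=X_t$ and every $f$ hosted by $G$, there are real functions $u_s,v_s$ with*

$$f(A\cup B)=\min_{s\in[r]}\big(u_s(A)+v_s(B)\big)\qquad\text{for all }A\subseteq X,\ B\subseteq\bar X.\tag{2}$$

*Proof.* Apply Lemma 4 to the cliques $\{i\}$, $i\in[n]$, and let $S$ be the separator for $X$. Let $W$ be the union of the components of $G-S$ that meet $X$, and let $W'$ be the rest of $G-S$. Then $W$ avoids $\bar X$, and no edge joins $W$ to $W'$.

Once an assignment $s\in\{0,1\}^S$ is fixed, the quadratization is the sum of a function on $W$ and a function on $W'$. Let $u_s(A)$ be the minimum of the first function over its auxiliary variables, plus a large constant if $A$ disagrees with $s$ on $X\cap S$. Define $v_s(B)$ in the same way. This gives (2) with at most $r$ terms, and terms may be repeated. □

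**Definition 5 (Generic polynomial).** A polynomial on $\mathcal M$ is *generic* if $\sum_M\varepsilon_Ma_M\ne0$ for every nonzero $\varepsilon\in\{-1,0,1\}^{\mathcal M}$.

Almost all real coefficient vectors are generic. So are distinct powers of 2 with arbitrary signs.

Let $A,A'\subseteq X$ and $B,B'\subseteq\bar X$. The quantity

$$\Delta=f(A\cup B)-f(A'\cup B)-f(A\cup B')+f(A'\cup B')$$

equals $\sum_M\varepsilon_Ma_M$, where

$$\varepsilon_M=\big(\mathbf 1_{M\cap X\subseteq A}-\mathbf 1_{M\cap X\subseteq A'}\big)\big(\mathbf 1_{M\setminus X\subseteq B}-\mathbf 1_{M\setminus X\subseteq B'}\big).$$

If one index $s$ attains the minimum in (2) at all four pairs, then $\Delta=0$. Hence, for generic $f$,

$$\text{a common minimizing index at the four pairs implies }\varepsilon_M=0\text{ for all }M.\tag{3}$$

We also use an elementary fact:

$$\text{if }u(A)+v(B)\ge0\text{ for all }A,B,\text{ then }\{(A,B):u(A)+v(B)=0\}\text{ is a product set.}\tag{4}$$

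Indeed, this set is either empty or equal to $\arg\min u\times\arg\min v$.

### 4.2 Polynomials of small degree

**Theorem 6.** *Every generic polynomial $f$ on $\mathcal M$, of degree $d$, satisfies*

$$\operatorname{ptw}(\mathcal M)+1\le44\,d\,\big(\operatorname{qw}(f)+1\big).$$

*Proof.* Let $k=\operatorname{qw}(f)$, take the tree of Lemma 5, and fix $X=X_t$. Let $\{i_l,j_l\}$, $l\in[\nu]$, be a matching of the primal graph with $i_l\in X$ and $j_l\in\bar X$. Choose monomials $M_l\supseteq\{i_l,j_l\}$.

Draw an arc from $l$ to $l'\ne l$ when $M_l$ meets $\{i_{l'},j_{l'}\}$. All outdegrees are at most $d-2$, so the underlying graph is $(2d-4)$-degenerate. It therefore has a stable set of size $m\ge\nu/(2d-3)$, which we may take to be $[m]$.

Obtain $A$ from $X$ by deleting a uniformly random subset of $\{i_1,\dots,i_m\}$, and obtain $B$ from $\bar X$ in the same way using $\{j_1,\dots,j_m\}$. Let $A',B'$ be further copies, with all four sets independent. For $l\le m$, we have $\varepsilon_{M_l}\ne0$ exactly when $A,A'$ differ at $i_l$ and $B,B'$ differ at $j_l$. These events are independent and each has probability $1/4$. By (3), the four pairs have a common minimizing index with probability at most $(3/4)^m$.

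On the other hand, color each pair $(A,B)$ with one of its minimizing indices, and let $\pi_s$ be the probability of color $s$. By two applications of the Cauchy–Schwarz inequality, all four pairs have color $s$ with probability at least $\pi_s^4$. Hence

$$(3/4)^m\ge\sum_s\pi_s^4\ge r^{-3}.$$

It follows that $m\le3(k+1)/\log_2(4/3)\le\frac{22}{3}(k+1)$. So the primal graph has maximum matching width at most $\frac{22}{3}(2d-3)(k+1)$, and the inequality $\operatorname{tw}+1\le3\operatorname{mmw}$ completes the proof. □

**Remark 1.** A factor of order $d$ is necessary: a single monomial of degree $d$ has $\operatorname{ptw}=d-1$ and $\operatorname{dw}\le2$. For $d=2$, the theorem says that auxiliary variables can lower the treewidth of a generic quadratic function only by a constant factor.

### 4.3 Polynomials of arbitrary degree

The next proof combines a representation as a minimum with a representation as a maximum. Lombardy and Mairesse [13] use this device for weighted automata.

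**Theorem 7.** *Let $f$ be a generic polynomial on $\mathcal M$. If a graph of treewidth $k$ hosts both $f$ and $-f$, then $\operatorname{w}(\mathcal M)\le2^{2k+3}$.*

*Proof.* Take the tree of Lemma 5 and fix $X=X_t$. Applying (2) to $f$ and to $-f$ gives

$$f(A\cup B)=\min_{s\in[r]}\big(u_s(A)+v_s(B)\big)=\max_{s'\in[r]}\big(u'_{s'}(A)+v'_{s'}(B)\big).$$

Consider a matching of the trace graph. It consists of monomials $M_i=A_i\cup B_i$ with distinct sets $A_i\subseteq X$ and distinct sets $B_i\subseteq\bar X$. Label $M_i$ with a pair $(s,s')$ attaining the minimum and the maximum at $(A_i,B_i)$. We show that each label occurs at most twice, which yields $\mu(X)\le2r^2=2^{2k+3}$.

Suppose that $M_i$ and $M_j$ both have label $(s,s')$. The function $(u_s-u'_{s'})(A)+(v_s-v'_{s'})(B)$ is nonnegative and vanishes at $(A_i,B_i)$ and $(A_j,B_j)$. By (4), it vanishes on $\{A_i,A_j\}\times\{B_i,B_j\}$. Hence $s$ is a minimizing index at these four pairs, and (3) applies.

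The equation $\varepsilon_{M_i}=0$ gives $A_i\subseteq A_j$ or $B_i\subseteq B_j$. The equation $\varepsilon_{M_j}=0$ gives $A_j\subseteq A_i$ or $B_j\subseteq B_i$. Since the traces are distinct, we conclude, after possibly exchanging $i$ and $j$, that $A_i\subsetneq A_j$ and $B_i\supsetneq B_j$.

Three monomials with the same label can therefore be numbered so that

$$A_1\subsetneq A_2\subsetneq A_3,\qquad B_1\supsetneq B_2\supsetneq B_3 .$$

For the four pairs in $\{A_1,A_3\}\times\{B_1,B_3\}$ we then have $\varepsilon_{M_2}\ne0$, contradicting (3). □

For clutters, and in particular for homogeneous polynomials, a single polynomial is enough.

**Theorem 8.** *Let $\mathcal M$ be a clutter, let $f$ be a generic polynomial on $\mathcal M$ with positive coefficients, and let $k=\operatorname{qw}(f)$. Then $\operatorname{w}(\mathcal M)\le2^{2^{k+3}}$.*

*Proof.* Fix $X=X_t$ as before. Since $f\ge0$, (2) and (4) show that the zero set of $f$ is a union of $r$ product sets $\mathcal A_s\times\mathcal B_s$. Call $\{s:A\in\mathcal A_s\}$ the *type* of $A$, and define the type of $B$ similarly. Whether $f(A\cup B)$ vanishes depends only on the two types.

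In a matching of the trace graph, take monomials $A_i\cup B_i$, $i\in[m]$, such that all $A_i$ have the same type and all $B_i$ have the same type. For any $i,j$, we have $f(A_i\cup B_j)\neq0$, so $A_i\cup B_j$ contains a monomial $N$.

Suppose that $N\cap X\subsetneq A_i$. Then $(N\cap X)\cup B_i$ is a proper subset of a monomial, so $f$ vanishes on it. Since $B_i$ and $B_j$ have the same type, $f$ also vanishes on $(N\cap X)\cup B_j$. This is impossible, as that set contains $N$. Thus $N\cap X=A_i$, and symmetrically $N\setminus X=B_j$.

Hence the $m^2$ sets $A_i\cup B_j$ are distinct monomials, and $f(A_i\cup B_j)=a_{A_i\cup B_j}$. Color the edge $(i,j)$ of $K_{m,m}$ with a minimizing index at $(A_i,B_j)$. Along a monochromatic cycle, the alternating sum of the coefficients would vanish, contrary to genericity. So each color class is a forest. This gives $m^2\le r(2m-1)$, whence $m<2r$.

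There are at most $4^r$ pairs of types. Therefore $\mu(X)\le2r\,4^r\le2^{2^{k+3}}$. □

### 4.4 A characterization of bounded treewidth

It remains to relate these widths to the incidence graph. All ranks below are taken over $\mathrm{GF}(2)$.

**Lemma 9.** *Let $k=\operatorname{dw}(\mathcal M)$. There is a binary tree on $[n]\cup\mathcal M$ with the following property. For any node $t$, color the elements of $X_t$ red and the others blue. Then there is a family $S$ of at most $k+1$ nonempty subsets of $[n]$ such that, for every $Z\subseteq[n]$, the incidence matrix between the monomials of one color contained in $Z$ and the variables of the other color has rank at most $|\{E\in S:E\subseteq Z\}|$.*

*Proof.* Take an optimal disjoint scheme $\mathcal S$. Apply Lemma 4 to $R(\mathcal S)$, with the clique $\{i\}$ for each variable and the clique $\{l_M(M),r_M(M)\}$ for each monomial. Let $S$ be the separator at $t$.

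If $i\in M$ and the colors of $i$ and $M$ differ, then the path in $G_M$ from a child of $M$ down to $\{i\}$ meets $S$. The maximal members of $S$ among the non-root vertices of $G_M$ are pairwise disjoint subsets of $M$, and they cover all such $i$. The row of $M$ is therefore the sum of their incidence vectors, restricted to the variables of the other color. □

**Theorem 10.** *For a class $\mathcal C$ of hypergraphs, the following statements are equivalent.*

1. *$\operatorname{qw}(\mathcal M)$ is bounded on $\mathcal C$.*
2. *$\operatorname{sw}(\mathcal M)$ is bounded on $\mathcal C$.*
3. *$\operatorname{dw}(\mathcal M)$ is bounded on $\mathcal C$.*
4. *$\operatorname{w}(\mathcal M)$ is bounded on $\mathcal C$.*
5. *The incidence graphs of the members of $\mathcal C$ have bounded clique-width.*

*If $\mathcal C$ consists of clutters, and a generic polynomial $f_{\mathcal M}$ with positive coefficients is chosen on each of them, these statements are also equivalent to the boundedness of $\operatorname{qw}(f_{\mathcal M})$. Moreover, every hypergraph satisfies*

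$$\operatorname{dw}(\mathcal M)\le2^{\,4\operatorname{qw}(\mathcal M)+8}.\tag{5}$$

*Proof.* Theorem 7 gives $\operatorname{w}\le2^{2\operatorname{qw}+3}$, and Theorem 3 gives $\operatorname{dw}<2(\operatorname{w}+2)^2$. Together with (1), these inequalities prove (5) and the equivalence of statements 1–4. The assertion about clutters follows from (1) and Theorem 8.

Let $\rho$ be the rank-width of the incidence graph. The matrix of any cut of this graph consists of two blocks, one for the monomials on each side. Lemma 9, with $Z=[n]$, therefore gives $\rho\le2(\operatorname{dw}+1)$.

Conversely, take a binary tree on $[n]\cup\mathcal M$ whose cuts have rank at most $\rho$, and let $X$ be the set of variables below a node. The monomials below this node have at most $2^\rho$ traces on $\bar X$, and the other monomials have at most $2^\rho$ traces on $X$. These traces form a vertex cover of the trace graph, so $\mu(X)\le2^{\rho+1}$. Pruning the monomial leaves yields $\operatorname{w}\le2^{\rho+1}$. Since bounded rank-width and bounded clique-width are equivalent, the proof is complete. □

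**Remark 2.** The argument is constructive. On any class satisfying these conditions, the algorithm of [15] followed by Theorem 3 computes in polynomial time a disjoint scheme with $O(n)$ auxiliary variables whose graph $R(\mathcal S)$ has bounded treewidth.

## 5 Comparison of quadratization methods

### 5.1 Rosenberg versus ABCG penalties

For disjoint schemes, the two penalty methods have identical compact linearizations [7, Corollary 13]. Their graphs behave very differently.

**Proposition 11.** *If $A(\mathcal S)$ has treewidth $k$ for some scheme $\mathcal S$, then*

$$\operatorname{ptw}(\mathcal M)+1\le(k+1)^2\,2^{k+1}.$$

*Proof.* Note that $k\ge1$. Suppose that some monomial $M$ has $|M|\ge(k+1)2^{k+1}$. Starting at $M$ and moving $k+1$ times to a larger child, we find sets $E_1\supsetneq\dots\supsetneq E_{k+1}$ in $\mathcal E_M$ with $|E_{k+1}|\ge k+1$. Each is adjacent to every element of $E_{k+1}$. Thus $A(\mathcal S)$ contains $K_{k+1,k+1}$, whose treewidth is $k+1$, a contradiction.

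So all sets in the scheme have fewer than $(k+1)2^{k+1}$ elements. In an optimal tree decomposition of $A(\mathcal S)$, replace each set by its elements. The bags containing $j$ still form a subtree, because every set of $\mathcal E$ containing $j$ is adjacent to $j$. Each monomial lies in a bag, because its two children are adjacent. We obtain a tree decomposition of the primal graph of the required width. □

By Propositions 1 and 11, the ABCG graphs can be given bounded treewidth exactly when the primal graphs already have it. In Example 1, their treewidth is unbounded whatever schemes are chosen.

### 5.2 Schemes versus arbitrary quadratizations

We next show that the exponential in (5) cannot be avoided. The incidence graphs in this subsection and the next are grid-like graphs of a kind familiar from the study of clique-width [6]. Similar graphs separate Boolean-width from rank-width in [4].

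For $d\ge3$ and $n=d^2$, let $\mathcal W_d$ consist of all intervals $M_s=\{s,\dots,s+d-1\}$ contained in $[n]$.

**Proposition 12.**

1. $\operatorname{sw}(\mathcal W_d)\ge d/2-1$.
2. $\operatorname{qw}(\mathcal W_d)\le2\lceil\log_2(d+1)\rceil+2$.
3. *Every polynomial on $\mathcal W_d$ with nonpositive coefficients is hosted by a tree.*

*Proof.* (1) Take a tree decomposition of $R(\mathcal S)$ of width $k$, and replace each set $E$ by the two numbers $\min E$ and $\max E$. A set of $\mathcal E$ with minimum $s$ has a child with minimum $s$, and likewise for maxima. So the sets that produce $s$ induce a connected subgraph containing $\{s\}$, and the new bags containing $s$ form a subtree.

The two children of $M_s$ are adjacent, so $s$ and $s+d-1$ share a new bag. Next, follow a path of $G_{M_s}$ from the root to $\{s+1\}$, and let $E$ be its last vertex containing $s$. The children of $E$ have minima $s$ and $s+1$, and they are adjacent. So $s$ and $s+1$ also share a new bag.

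These pairs include the edges of a $(d-1)\times(d-1)$ grid, which has treewidth $d-1$. Hence $2(k+1)\ge d$.

(2) Let $b=\lceil\log_2(d+1)\rceil$. Introduce counters $c_1,\dots,c_n$ of $b$ bits each, and put $c_0=0$. With $\Lambda=2\sum_M|a_M|$, define

$$g(x,c)=\sum_{i=d}^{n}a_{M_{i-d+1}}\mathbf 1_{c_i=d}+\Lambda\sum_{i=1}^n\mathbf 1_{c_i\ne x_i\min(d,\,c_{i-1}+1)} .$$

If no penalty is incurred, then $c_i$ is the length of the run of ones ending at $i$, capped at $d$, and $g(x,c)=f(x)$. Otherwise $g(x,c)\ge\Lambda/2\ge f(x)$. Thus every quadratization of $g$ is a quadratization of $f$.

Each term of $g$ depends on a single group $(c_{i-1},x_i,c_i)$ of at most $2b+1$ variables. The hypergraph of all subsets of these groups, of size at least two, has primal treewidth at most $2b$ and does not depend on the coefficients. Apply Proposition 1 to this hypergraph.

(3) For every integer $j$, put $\pi(j)=\sum_{s\le j}|a_{M_s}|$, and let $\Lambda=\sum_M|a_M|$. With $y_0=y_{n+1}=0$, define

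$$h(x,y)=\sum_{i=1}^ny_i\Big(\Lambda(1-x_i)+\pi(i-1)(1-y_{i-1})-\pi(i-d+1)(1-y_{i+1})\Big).$$

This function is supported on the tree formed by the path $y_1,\dots,y_n$ and the pendant vertices $x_i$.

Apart from the penalties, a maximal run $\{s,\dots,e\}$ of ones in $y$ contributes $\pi(s-1)-\pi(e-d+1)$. If the run has length at least $d$, this is the sum of the coefficients of the monomials it contains. Otherwise it is nonnegative. Hence

$$h(x,y)\ge f(y)+\Lambda\sum_iy_i(1-x_i).$$

If $y\le x$, the right-hand side is $f(y)\ge f(x)$. If not, it is at least $0\ge f(x)$. Finally, $h(x,y)=f(x)$ when $y$ consists of the runs of $x$ of length at least $d$. □

**Remark 3.** The hypergraphs $\mathcal W_d$ are clutters of unbounded trace width. Statement 3 therefore shows that $-f$ cannot be omitted from Theorem 7, and that positivity cannot be omitted from Theorem 8.

### 5.3 Disjoint versus non-disjoint schemes

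Overlaps are known to reduce the size of circuits [12], although they can weaken linear relaxations [7, Example 7]. We show that they can reduce the treewidth exponentially.

Let $d=2^b$ with $b\ge2$. Take $d$ columns of variables $C_c=\{(c,j):j\in\{0,1\}^b\}$, $c\in[d]$. Let $\mathcal P_d$ consist of the monomials

$$M_{c,i}=(C_c\cup C_{c+1})\setminus\{(c,i),(c+1,i)\},\qquad c<d,\quad i\in\{0,1\}^b.$$

*Block* $c$ consists of the monomials $M_{c,i}$ and the variables of $C_c\cup C_{c+1}$.

**Proposition 13.**

1. $\operatorname{dw}(\mathcal P_d)\ge d/16-1$.
2. $\operatorname{sw}(\mathcal P_d)\le6\log_2d$.
3. *Every polynomial $f$ on $\mathcal P_d$ with nonnegative coefficients has $\operatorname{qw}(f)=O(\log\log d)$.*

*Proof.* (1) Mark one variable in each column. The tree of Lemma 9 has a node at which each color contains at least $d/3$ marked variables. Let $S$ be the corresponding family, and suppose that $|S|<d/16$. Let $s_c$ count the members of $S$ contained in $C_c\cup C_{c+1}$, so that $\sum_cs_c\le2|S|$.

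The incidence graph of a block is connected. By Lemma 9, block $c$ is therefore monochromatic when $s_c=0$. At most $4|S|<d/3$ columns belong to a block with $s_c>0$. Hence some column is entirely red and some column is entirely blue.

For each $i$, the sequence $(1,i),M_{1,i},(2,i),M_{2,i},\dots,(d,i)$ must then change color. Choose one change for each $i$. The changes in block $c$ are of four kinds, according to the color of the monomial and the column of the variable. Any $m$ changes of the same kind determine an $m\times m$ incidence submatrix with zeros on the diagonal and ones elsewhere. Its rank is at least $m-1$, so $m\le s_c+1$. We reach the contradiction

$$d\le\sum_{c:\,s_c>0}4(s_c+1)\le8\sum_cs_c\le16|S|.$$

(2) For $p\in[b]$ and $\epsilon\in\{0,1\}$, let $H_{c,p,\epsilon}=\{(c,j):j_p=\epsilon\}$. Decompose these sets as in QC, using the lexicographic order within each column. Let $J_{c,p,\epsilon}=H_{c,p,\epsilon}\cup H_{c+1,p,\epsilon}$, split into these two parts.

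For a nonempty binary word $u$, let $N_{c,u}$ consist of the variables of block $c$ whose index does not begin with $u$. Then

$$N_{c,\epsilon}=J_{c,1,1-\epsilon},\qquad N_{c,u\epsilon}=N_{c,u}\cup J_{c,|u|+1,1-\epsilon},\qquad N_{c,i}=M_{c,i}.$$

The middle identity supplies the remaining, overlapping, splits.

Form a path of bags by scanning the columns in order, and each column lexicographically. The bag for $(c,j)$ contains:

- the variable $(c,j)$;
- the nonempty parts of the sets $H_{c,p,\epsilon}$ scanned before this step, and those scanned after it;
- the $2b$ sets $H_{c-1,p,\epsilon}$, if $c>1$.

After column $c+1$, insert a bag containing all sets $H_{c,p,\epsilon}$, $H_{c+1,p,\epsilon}$ and $J_{c,p,\epsilon}$. Each set contained in a single column then occurs in consecutive bags, beginning at the step of its largest element.

Finally, for each word $u\epsilon$ of length between 2 and $b$, create a bag containing $N_{c,u}$, $N_{c,u\epsilon}$ and the $2b$ sets $J_{c,\cdot,\cdot}$. Attach it to the bag of $u$, or to the inserted bag if $|u|=1$. Every split lies in a bag, and we obtain a tree decomposition with bags of size at most $6b+1$.

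(3) Let $Z_c=\{j:x_{(c,j)}=0\}$ and $\psi_c(Z)=\sum_{i:\,Z\subseteq\{i\}}a_{M_{c,i}}$. Block $c$ contributes $\psi_c(Z_c\cup Z_{c+1})$ to $f$. This is the smallest value among the following $2b+2$ options:

- $\psi_c(Z_c)$ or $\psi_c(Z_{c+1})$;
- for each $(p,\epsilon)$, the value 0, allowed only if $Z_c$ contains a word with $j_p=\epsilon$ and $Z_{c+1}$ contains a word with $j_p=1-\epsilon$.

Indeed, no allowed option is below the true value. If $Z_c$ and $Z_{c+1}$ are nested, one of the first two options is exact. Otherwise, one of the remaining options is allowed and exact.

Encode the chosen option for each block with $O(\log b)$ auxiliary variables, and encode $\nu_c=\min(|Z_c|,2)$ with two more. For either block $e$ containing column $c$,

$$\psi_e(Z_c)=\mathbf 1_{\nu_c=0}\sum_ia_{M_{e,i}}+\mathbf 1_{\nu_c=1}\sum_ia_{M_{e,i}}\big(1-x_{(c,i)}\big).$$

Scan column $c$ with a counter capped at 2, which verifies $\nu_c$. Use two further flags to record whether the words required by the two adjacent options have been found in $Z_c$. Penalize incorrect transitions, invalid encodings and failed final checks, as in Proposition 12.

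Each step involves two options, $\nu_c$, one original variable and $O(1)$ state bits. These groups form a path decomposition of width $O(\log b)$, and Proposition 1 completes the proof. □

**Remark 4.** The hypergraph $\mathcal P_d$ is a clutter, and statement 1 together with Theorem 3 gives $\operatorname{w}(\mathcal P_d)=\Omega(\sqrt d)$. Statement 3 thus shows that a doubly exponential bound is unavoidable in Theorem 8.

## 6 Conclusion

We have compared quadratization schemes with arbitrary quadratizations in terms of treewidth. For generic polynomials of fixed degree, the scheme QC with a suitable variable order is optimal up to a constant factor. In arbitrary degree, Rosenberg's method with disjoint schemes attains bounded treewidth whenever any coefficient-independent graph does, and this happens exactly when the incidence graphs have bounded clique-width. The ABCG penalties do not share this property. Overlapping splits, and coefficient-independent constructions outside the framework of schemes, do not enlarge the family of bounded-width classes, but each can lower the width exponentially.

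Two questions remain open. The first is the best constant in the exponent of (5). The second concerns graphs that may depend on the coefficients: does every hypergraph of sufficiently large trace width carry a single polynomial $f$ with large $\operatorname{qw}(f)$? Theorems 6 and 8 give a positive answer for bounded degree and for clutters. Proposition 12 shows that a general answer must take the signs of the coefficients into account.
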